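# The Cost of Smoothing Differentially Private Empirical Distribution Functions by Constrained Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privately released empirical distribution function is usually not monotone. Barczewski, Mawass and Ramon repair their binary-tree release by the smallest change of its noise variables, in the 1-norm or the 2-norm, that restores monotonicity. The 2-norm version is an instance of nonnegative least squares, a standard post-processing step for matrix mechanisms.

We study the worst-case expected squared error of such repairs at one of $N$ grid points, for fixed privacy parameters and datasets of size at least a polynomial in $N$. For *every* Gaussian matrix mechanism, least-squares smoothing has error $\Omega(\log^5N)$. This is tight, while $O(\log^2N)$ is attainable without smoothing. For every Laplace matrix mechanism the error is $\Omega(\log^4N)$, against an optimum of order $\log^3N$. For the tree of Barczewski et al., the error is $\Theta(\log^6N)$ with the 2-norm and polynomial in $N$ with the 1-norm.

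## 1 Introduction

Empirical cumulative distribution functions (ECDFs) underlie quantiles, ROC curves and calibration tests, so there is good reason to release them under differential privacy. Tree mechanisms [6, 7] do this with error polylogarithmic in the number $N=2^L$ of thresholds. Their output, however, is rarely a distribution function.

Barczewski, Mawass and Ramon [4] give an $\epsilon$-differentially private ECDF whose counts have expected squared error $2(L+1)^3/\epsilon^2$ at each threshold. They then *smooth* it, by finding the correction to the tree noise of least $p$-norm, $p\in\{1,2\}$, that yields a valid ECDF. They prove no error bound for this step. Their experiments show that it sometimes helps, and that $p=2$ does better than $p=1$.

By a theorem of Harrison and Leeman [10], the order $L^3$ is optimal for fixed $\epsilon$ and large datasets. We ask whether the smoothed release keeps this accuracy and, if not, whether better linear measurements could restore it. Both answers are negative.

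Constrained fitting is widely used with the matrix mechanism [13], and Lee, Wang and Kifer [12] advocate maximum likelihood fitting. Zhu et al. [14] bound the bias caused by nonnegativity from above. The closest earlier work is by Abowd et al. [1]. They observe experimentally that nonnegative least squares can inflate errors. They also prove that any nonnegative release of $N$ counts with an accurate sum has per-query squared error $\Omega(\log^2N/\epsilon^2)$. That bound lies below the noise already present in an ECDF. To our knowledge, the best lower bounds for smoothed matrix mechanisms on this workload were those valid for all mechanisms: order $L^3$ under pure privacy [10], and $L^2$ for fixed approximate-privacy parameters [11].

For sufficiently large datasets, with sizes specified in the theorems, we prove the following.

- No choice of linear measurements makes least-squares smoothing optimal. Its error is $\Omega(L^5)$ with Gaussian noise and $\Omega(L^4)$ with Laplace noise.
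- The tree attains the Gaussian bound. With the Laplace noise of [4], its error after 2-norm smoothing is $\Theta(L^6)$.
- After 1-norm smoothing, its error is $\Omega(N^{1/7})$.
- For the classical hierarchical histogram, nonnegative maximum likelihood creates $N^{1/2+o(1)}/\epsilon$ records in expectation from the empty dataset.

Section 2 fixes notation and Section 3 states the main results. Section 4 shows that monotonicity itself is not the cause of the loss. Section 5 treats other releases and Section 6 lists open questions. Proofs are in the appendix.

## 2 Preliminaries

Write $[t]=\{1,\dots,t\}$ and $\mathbf 1_I$ for the indicator of $I$. For a vector $d$, put $d(I)=\sum_{i\in I}d_i$, and let $\operatorname{osc}_I d$ be its maximum minus its minimum on $I$. The letters $c,C$ denote positive absolute constants. Throughout, $N=2^L$ exceeds an absolute constant.

A public grid $\tau_1<\dots<\tau_N$ splits the line into $N+1$ bins. A dataset of $n$ records has histogram $z_0,\dots,z_N$ and unnormalised ECDF $F(i)=\sum_{t<i}z_t$, the number of records at most $\tau_i$. The *tied dataset* has all its records at $\tau_1$.

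**Definition 1 (error).** For an estimate $\acute F$, let $\mathrm{err}_i=\mathbb E(\acute F(i)-F(i))^2$. Let $\mathrm{Err}$ be the maximum of $\mathrm{err}_i$ over $i\in[N]$ and over datasets of size $n$.

A noise vector $\eta$ has independent coordinates, either all standard Gaussian or all Laplace with density $e^{-|x|}/2$. Let $\mathcal D$ be the set of dyadic intervals of $[N]$, and let $I^-,I^+$ be the left and right halves of $I$. Intervals of length $2^l$ form level $l$.

**Definition 2 (tree release and $p$-smoothing [4]).** Put $\xi=\sum_{I\in\mathcal D}\eta_I\mathbf 1_I$ and $\hat F=F+b\xi$. The $p$-smoothing of $\hat F$ is
$$\acute F=\hat F+b\sum_{I\in\mathcal D}\nu_I\mathbf 1_I,$$
where $\nu$ minimises $\|\nu\|_p$ subject to $0\le\acute F(1)\le\dots\le\acute F(N)\le n$. Any measurable choice of minimiser is allowed.

With Laplace noise and $b=(L+1)/\epsilon$, this release is $\epsilon$-DP [4]. With Gaussian noise and $b=\sqrt{(L+1)/\rho}$, it satisfies $\rho$-zero-concentrated privacy (zCDP), because every interval is a disjoint union of at most $2L$ dyadic ones.

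**Definition 3 (linear mechanism).** A linear mechanism of sensitivity at most $\Delta$ consists of affinely independent vectors $v_0,\dots,v_N$, in any finite dimension, with $\|v_s-v_t\|_2\le\Delta$. It observes $Y=\sum_tz_tv_t+\eta$. Its *least-squares smoothing* is the ECDF of the vector $\acute z\ge0$ with total $n$ that minimises $\|Y-\sum_t\acute z_tv_t\|_2$.

Affine independence says that the noiseless measurements determine $F$. Every matrix mechanism for the ECDF therefore has this form, with the rescaled columns of its strategy matrix as the $v_t$. The 2-smoothed tree is also of this form: take $bv_t$ to be the shortest coefficient vector representing $\mathbf 1_{(t,N]}$ by dyadic indicators.

## 3 Method

### 3.1 Least-squares smoothing of any linear mechanism

**Theorem 1.** *Let $0<\Delta\le1$ and $n\ge N^3/\Delta$. The least-squares smoothing of every linear mechanism of sensitivity at most $\Delta$ satisfies*
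$$\mathrm{Err}\ge cL^5/\Delta^2\ \text{ (Gaussian noise)},\qquad \mathrm{Err}\ge cL^4/\Delta^2\ \text{ (Laplace noise)}.$$

The proof is in Appendix A.1. It uses data that leave one interval empty and fill all other bins. Least squares then projects the noise onto a cone. If the estimator is accurate, some interval gives a projection of squared length about $L^3$. In the Gaussian case one unit of spurious mass accounts for only about $\Delta\sqrt L$ of this. The fit must therefore put mass about $L^{5/2}/\Delta$ into the empty interval.

### 3.2 The tree with the 2-norm

**Theorem 2.** *Consider the 2-smoothed tree, with either type of noise.*

*(a) On every dataset, $\mathbb E\max_i(\acute F(i)-F(i))^2\le Cb^2L^4$.*

*(b) On the tied dataset with $n\ge bL^3$, we have $\mathrm{err}_1\ge cb^2L^4$ and $\frac1N\sum_i\mathrm{err}_i\ge cb^2L^2$.*

Before smoothing, every $\mathrm{err}_i$ has order $b^2L$. Smoothing thus multiplies the worst pointwise error by $\Theta(L^3)$. It can multiply the grid-averaged error, the measure used in the experiments of [4], by $\Omega(L)$. The proof is in Appendix A.2.

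### 3.3 The tree with the 1-norm

The choice $p=1$ selects the most likely Laplace noise vector compatible with the constraints. It loses the polylogarithmic guarantee altogether.

**Theorem 3.** *Consider the 1-smoothed Laplace tree on the tied dataset. If $n\ge N^{1/14}/\epsilon$, then $\mathrm{err}_1\ge cN^{1/7}/\epsilon^2$. If $n\ge N^2/\epsilon$, the same bound holds for every $\mathrm{err}_i$ with $i\le N/2$.*

The dual solution is a nonpositive potential that changes by at most one across a dyadic interval. Inside a block that receives almost no mass, the noise forces this potential to rise by $\Omega(L)$ on average. Near the root there is no room for such a rise, so polynomially many blocks receive mass. Appendix A.3 gives the proof.

## 4 Algorithms

The loss comes from the norm used for fitting. For comparison we record a consequence of standard maximal inequalities, proved in Appendix A.4.

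**Proposition 4.** *Apply ordinary unweighted isotonic regression to $\hat F$ and clip the result to $[0,n]$. For either type of noise and every $n$, the result has $\mathrm{Err}\le Cb^2L$.*

This takes $O(N)$ time with the pool-adjacent-violators algorithm. It uses only the published values, so the federated protocols of [4] need no change.

## 5 Applications

### 5.1 Matrix mechanisms

A $\rho$-zCDP Gaussian matrix mechanism has sensitivity at most $\sqrt{2\rho}$. An $\epsilon$-DP Laplace matrix mechanism has $\|v_s-v_t\|_2\le\|v_s-v_t\|_1\le\epsilon$. Theorem 1 therefore covers trees of any arity, wavelets, the square-root factorization and numerically optimised strategies.

The table gives $\mathrm{Err}$ for $\rho\le1/2$ and $n\ge N^3/\sqrt\rho$, respectively $\epsilon\le1$ and $n\ge N^3/\epsilon$.

| Release | Gaussian | Laplace |
|---|---|---|
| Tree, unsmoothed or with isotonic regression | $O(L^2/\rho)$ | $O(L^3/\epsilon^2)$ |
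| Best matrix mechanism, least-squares smoothing | $\Theta(L^5/\rho)$ | $\Omega(L^4/\epsilon^2)$ |
| Tree, 2-smoothing | $\Theta(L^5/\rho)$ | $\Theta(L^6/\epsilon^2)$ |
| Tree, 1-smoothing | not studied | $\Omega(N^{1/7}/\epsilon^2)$ |

### 5.2 Hierarchical histograms

For a histogram $z$ on $[N]$, the classical tree publishes $z(I)+b\eta_I$ for all $I\in\mathcal D$, with Laplace noise and $b=(L+1)/\epsilon$. Here the number of records is not public.

**Theorem 5.** *Let $\acute z$ maximise the likelihood of this release over nonnegative real histograms. On the empty dataset, $\mathbb E\,\acute z([N])=N^{1/2+o(1)}/\epsilon$.*

Summing $N$ independently noised bins, with no tree at all, gives an error with the same exponent. The proof is in Appendix A.5.

## 6 Discussion

We determined the optimal order of error for Gaussian matrix mechanisms followed by least-squares smoothing, and the exact order for the 2-smoothed release of [4]. The results are asymptotic and worst-case. The constants are not optimised, and we ran no experiments. Nothing here contradicts the gains reported in [4] on evenly spread data.

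Two gaps remain. For general Laplace mechanisms we prove $\Omega(L^4)$, while the tree has $\Theta(L^6)$. We also do not know the true exponent in Theorem 3.

## A Proofs

We use four classical facts. Here $\gamma$ is a standard Gaussian vector, and unmarked norms are Euclidean.

- **Sudakov's inequality.** If $x_1,\dots,x_m$ have mutual distances at least $s$, then $\mathbb E\max_j\langle\gamma,x_j\rangle\ge cs\sqrt{\log m}$.
- **Hilbert's inequality.** The $m\times m$ matrix with entries $1/(j-a)$ for $j\neq a$ and zero diagonal has operator norm at most $\pi$.
- **Coupling.** Laplace noise can be written $\eta_k=\sqrt{2W_k}\,\gamma_k$ with independent standard exponentials $W_k$. Then $\mathbb E[\eta\mid\gamma]=\sqrt{\pi/2}\,\gamma$. For Gaussian noise we take $\eta=\gamma$.
- **Exponential moments.** For either noise, $\|\beta\|_\infty\le1$ implies $\mathbb E e^{\langle\beta,\eta\rangle/2}\le e^{\|\beta\|^2/3}$.

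### A.1 Proof of Theorem 1

Since the total is fixed, we may translate so that $v_0=0$. Measure counts in units of $1/\Delta$. Then $v_1,\dots,v_N$ are linearly independent and have norm at most 1.

Let $\alpha=\Delta\sqrt{\mathrm{Err}}$. Put $\theta=5/2$ for Gaussian noise and $\theta=2$ for Laplace noise. We must show $\alpha\ge cL^\theta$, so we assume $\alpha\le L^\theta$.

For an interval $Z\subseteq[N]$, let $Q_Z$ be the orthogonal projection onto
$$\operatorname{span}(v_1,\dots,v_N)\cap\operatorname{span}(v_t:t\notin Z)^\perp .$$
This space has dimension $|Z|$ and increases with $Z$. Hence $\sigma_Z=\max_{t\in Z}\|Q_Zv_t\|\in(0,1]$ also increases with $Z$.

Let $\mathcal C_Z$ be the cone generated by the vectors $Q_Zv_t$, $t\in Z$. Let $\Pi_Z$ be the nearest-point projection onto it, and put $S(Z)=\mathbb E\|\Pi_Z\eta\|^2$. For Gaussian noise this is the statistical dimension of the cone [2].

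**Lemma 1.** *If $|Z|\le2^h$ and $h\ge1$, then $S(Z)\le C\alpha\sigma_Zh^{3-\theta}+C\alpha N^{-1/2}$.*

*Proof.* Take a dataset that is empty on $Z$ and has at least $\lfloor n/(N+1)\rfloor$ records in every other bin. In our units this is at least $N^2/2$.

The error in the mass of an interval of bins is a difference of two ECDF errors, so its second moment is at most $4\alpha^2$. Let $B$ be the event that $\acute z_t=0$ for some $t\notin Z$. Chebyshev's inequality and a union bound give $\Pr(B)\le32\alpha^2/N^3$.

Outside $B$, the constraints on bins outside $Z$ are inactive, and bin 0 absorbs the constraint on the total. By convexity, $y=\acute z-z$ then minimises $\|\eta-\sum_{t\ge1}y_tv_t\|$ subject only to $y_t\ge0$ on $Z$. Minimising over the free coordinates first shows that $\Pi_Z\eta=\sum_{t\in Z}\acute z_tQ_Zv_t$. Therefore
$$\|\Pi_Z\eta\|^2=\langle\eta,\Pi_Z\eta\rangle\le\acute z(Z)\max_{t\in Z}|\langle\eta,Q_Zv_t\rangle| .$$

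By a union bound, the maximum has second moment at most $C\sigma_Z^2h$ for Gaussian noise. For Laplace noise, the exponential moment bound gives $C\sigma_Z^2h^2$. Cauchy–Schwarz yields the first term of the lemma.

The event $B$ contributes at most $\sqrt{\Pr(B)\,\mathbb E\|Q_Z\eta\|^4}\le C\alpha N^{-3/2}\cdot N$. ∎

The next lemma uses the logarithmic obstruction to separating all prefixes with a large margin (cf. [9]), applied to points selected by the noise.

**Lemma 2.** *Let $J\in\mathcal D$ have length $2^{3h}$, with $h\ge1$. Let $s$ be the least $\sigma_{J'}$ over dyadic $J'\subset J$ of length $2^h$. Then some interval $Z\subseteq J$ has $S(Z)\ge ch^3s^2/\sigma_J^2$.*

*Proof.* Let $m=2^h$ and split $J$ into consecutive blocks $J_1,\dots,J_m$ of length $m^2$. Put $Z_j=J_j\cup\dots\cup J_m$ and $P_j=Q_{Z_j}-Q_{Z_{j+1}}$, with $Q_{Z_{m+1}}=0$. The $P_j$ are orthogonal projections with mutually orthogonal ranges. For $t\in J_j$ we have $P_jv_t=Q_{Z_j}v_t$.

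*Selecting points.* Each $J_j$ has $m$ dyadic subintervals $J'$ of length $m$. In each, choose a point attaining $\sigma_{J'}$. Two chosen points $t\in J'$ and $t'\in J_j\setminus J'$ satisfy
$$\|P_j(v_t-v_{t'})\|\ge\|Q_{J'}(v_t-v_{t'})\|=\|Q_{J'}v_t\|\ge s.$$
Let $T_j$ maximise $\langle\gamma,P_jv_t\rangle$ over $t\in J_j$. Sudakov's inequality gives
$$\mathbb E\langle\gamma,P_jv_{T_j}\rangle\ge cs\sqrt h.\tag{1}$$
The $T_j$ are independent, since $T_j$ is a function of $P_j\gamma$.

*Selecting the interval.* The deterministic vectors $u_j=Q_J\,\mathbb E v_{T_j}$ have norm at most $\sigma_J$. Hilbert's inequality, applied to each coordinate, gives
$$\sum_{a=1}^m\Big\|\sum_{j\ne a}\frac{u_j}{j-a}\Big\|^2\le\pi^2m\sigma_J^2 .$$
Choose $a\le m/2$ whose term is at most $2\pi^2\sigma_J^2$. Set
$$Z=Z_{a+1},\qquad w=\sum_{j>a}\frac{Q_Zv_{T_j}}{j-a}\in\mathcal C_Z .$$
Since $Q_Zu_j=0$ for $j\le a$, we have $\mathbb Ew=Q_Z\sum_{j\ne a}u_j/(j-a)$. Independence then gives
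$$\mathbb E\|w\|^2\le(2\pi^2+\pi^2/6)\sigma_J^2.$$

For $j>a$, the vector $(Q_Z-P_j)\gamma$ is centred and independent of $T_j$. So (1) also holds with $Q_Z$ in place of $P_j$. As $\sum_{j>a}1/(j-a)\ge h/2$, we obtain $\mathbb E\langle\gamma,w\rangle\ge csh^{3/2}$. The coupling gives the same bound for $\mathbb E\langle\eta,w\rangle$.

Finally, $\langle\eta,w\rangle\le\|\Pi_Z\eta\|\,\|w\|$ because $w\in\mathcal C_Z$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* By symmetry of the noise, $S(\{t\})\ge1/2$. Lemma 1 then gives $\sigma_{\{t\}}\ge c/\alpha$. Hence
$$\sigma_Z\ge cL^{-5/2}\quad\text{for every nonempty interval }Z.\tag{2}$$
The bound in Lemma 2 is thus at least $cL^{-5}$, which dominates $C\alpha N^{-1/2}$. Combining the two lemmas yields
$$s^2\le C\alpha h^{-\theta}\sigma_J^3.\tag{3}$$

Let $3^K\le L<3^{K+1}$. Start from a dyadic interval of length $2^{3^K}$ and repeatedly pass to the minimising subinterval of Lemma 2. Let $s_0,\dots,s_K$ be the successive values of $\sigma$.

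At step $k$ we have $h>L/3^{k+2}$. Since $3^\theta<16$, (3) gives
$$s_{k+1}^2\le C_1\alpha L^{-\theta}16^ks_k^3$$
for an absolute constant $C_1$.

Suppose that $\alpha\le L^\theta/(512C_1)$. Then $y_k=16^ks_k/2$ satisfies $y_0\le1/2$ and $y_{k+1}\le y_k^{3/2}$. Consequently
$$s_K\le2\cdot2^{-(3/2)^K}\le2\cdot2^{-(L/3)^{1/3}}.$$
This contradicts (2) for large $L$. ∎

### A.2 Proof of Theorem 2

From now on counts are measured in units of $b$. We write $e=(\acute F-F)/b$ and $n'=n/b$.

The following lemma serves both values of $p$. Its recursion on maxima resembles the one in [3]. Here the gain at each level comes from a symmetry. The *exchange* at $I\in\mathcal D$ translates $I^-$ and $I^+$ onto each other. It permutes $\mathcal D$ and preserves the law of the tree noise.

Let $J\in\mathcal D$ and $d\in\mathbb R^J$. Attach a penalty $\kappa_I\ge0$ to each dyadic $I\subseteq J$, with $\kappa_I=0$ for singletons. Define
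$$\Lambda_I(i)=\tfrac12\Big(\sum_{j\in I,\,j<i}d_j-\sum_{j\in I,\,j>i}d_j\Big),\qquad R_I=\max_{i\in I}\Big(\Lambda_I(i)-\sum_{I':\,i\in I'\subseteq I}\kappa_{I'}\Big).$$

**Lemma 3.** *If $(d,\kappa)$ is integrable and its law is invariant under all exchanges within $J$, then*
$$\mathbb ER_J\ge\sum_{I\subseteq J,\ |I|\ge2}\frac{|I|}{|J|}\,\mathbb E\Big(\frac{|d(I)|}4-\kappa_I\Big).$$

*Proof.* We have
$$R_I+\kappa_I=\max\{R_{I^-}-d(I^+)/2,\ R_{I^+}+d(I^-)/2\}.$$
By the exchange at $I$, this has the same law as $\max\{R_{I^+}-d(I^-)/2,\ R_{I^-}+d(I^+)/2\}$. Choosing both first entries or both second entries shows that the two maxima sum to at least $R_{I^-}+R_{I^+}+|d(I)|/2$. Take expectations and iterate down to singletons, where $R=0$. ∎

Let $\Sigma=\sum_{I\in\mathcal D}\mathbf 1_I\mathbf 1_I^{\top}$ and $\langle f,g\rangle_*=f^\top\Sigma^{-1}g$. The least 2-norm of a coefficient vector representing $f$ is $\|f\|_*$. It is attained by the coefficients $\langle f,\mathbf 1_I\rangle_*$. Thus 2-smoothing minimises $\|e-\xi\|_*$.

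The Haar vector $\psi_I=\mathbf 1_{I^-}-\mathbf 1_{I^+}$ is an eigenvector of $\Sigma$ with eigenvalue $|I|-1$. Constants have eigenvalue $2N-1$. Hence
$$\langle f,g\rangle_*=\frac{f([N])\,g([N])}{N(2N-1)}+\sum_{|I|\ge2}\frac{\langle f,\psi_I\rangle\langle g,\psi_I\rangle}{|I|(|I|-1)}.\tag{4}$$

For $0\le t\le N$, put $G(t)=-\langle\xi,\mathbf 1_{[t]}\rangle_*$, and let $G^*=\max_t|G(t)|$. We regard each $(a,a']\in\mathcal D$ as an edge $a\sim a'$ of a connected graph on $\{0,\dots,N\}$.

**Lemma 4.** *We have $\mathbb E(G^*)^2\le CL^2$. If $J=(a,a']\in\mathcal D$ has length $2^h<N$, then $\mathbb E\max_{a\le t\le a'}G(t)\ge h/12$.*

*Proof.* Write $G(t)=-\sum_I\beta_I\eta_I$ with $\beta_I=\langle\mathbf 1_{[t]},\mathbf 1_I\rangle_*$. The binary expansion of $t$ gives $\|\beta\|^2=\|\mathbf 1_{[t]}\|_*^2\le L+1$.

For $t\ge1$, the identity $\sum_I\beta_I\mathbf 1_I=\mathbf 1_{[t]}$ says that $\beta$ is a unit flow from 0 to $t$. It is the gradient of the potential $s\mapsto\langle\mathbf 1_{[t]},\mathbf 1_{[s]}\rangle_*$. It is therefore acyclic, so $|\beta_I|\le1$. The exponential moment bound gives $\Pr(G^*>x)\le2Ne^{(L+1)/3-x/2}$, which proves the first claim.

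For the second, apply Lemma 3 to $d=-\Sigma^{-1}\xi$ with no penalties. The variable $d(I)$ is a linear form in $\eta$ whose coefficient vector has norm $\|\mathbf 1_I\|_*$. The term of the parent of $I$ in (4) shows that this norm is at least $1/2$. By the coupling and Jensen's inequality, $\mathbb E|d(I)|\ge1/3$. So $\mathbb ER_J\ge h/12$. The claim follows because $G$ is centred and
$$2\Lambda_J(i)=G(i-1)+G(i)-G(a)-G(a').\qquad∎$$

*Proof of Theorem 2(a).* Put $u(t)=\langle e,\mathbf 1_{[t]}\rangle_*$. Then
$$e=\sum_{(a,a']\in\mathcal D}(u(a')-u(a))\mathbf 1_{(a,a']},\qquad \acute z_t-z_t=\sum_{s\sim t}(u(s)-u(t)).$$
If $\acute z_t>0$, moving a little mass from bin $t$ to any bin $s$ is feasible. Optimality then gives $u(t)+G(t)\ge u(s)+G(s)$.

If $u$ is constant, then $e=0$. Otherwise some minimiser $t$ of $u$ has a neighbour with a larger value, so $\acute z_t>z_t\ge0$. Hence $0\le u(s)-u(t)\le2G^*$ for all $s$. Each grid point lies in $L+1$ dyadic intervals, so
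$$\|e\|_\infty\le2(L+1)G^*.\tag{5}$$
Lemma 4 finishes the proof. ∎

*Proof of Theorem 2(b).* On the tied dataset, $H=-e$ minimises $\|H+\xi\|_*$ over nonincreasing functions with values in $[0,n']$. Put $M=H(1)$, $h=\lfloor L/2\rfloor$ and $m=N/2^h$.

For $j\in[m]$, let $t_j$ maximise $G$ on $[(j-1)2^h,j2^h]$. By Lemma 4, $\mathbb EG(t_j)\ge h/12$. For $I=(a,a']$, note that $\langle\mathbf 1_{[t]},\psi_I\rangle$ equals $\min(t-a,a'-t)$ if $a<t<a'$, and is zero otherwise.

*The first grid point.* Let $H_1=\sum_j\mathbf 1_{[t_j]}/j$. Then $-\mathbb E\langle\xi,H_1\rangle_*\ge c_1L^2$ for a constant $c_1\in(0,1)$. We bound $\|H_1\|_*^2$ using (4).

- The constant term is at most 1, since $\sum_jt_j/j\le N$.
- At a level $l\le h$, each interval has at most one $t_j$ strictly between its endpoints. The level contributes at most $\frac12\sum_jj^{-2}<1$.
- At a level $l>h$, the $r$-th interval satisfies $\langle H_1,\psi_I\rangle\le|I|/r$. For $r=1$ use $t_j/j\le2^h$. For $r\ge2$, the weights $1/j$ inside $I$ sum to at most $1/(r-1)$. The level contributes less than 4.

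Thus $\|H_1\|_*^2\le5L$.

With $\lambda=c_1L/5$, the function $\lambda H_1$ is feasible. Also $H$ is a nonnegative combination of the $\mathbf 1_{[t]}$ with total weight $M$. Comparing $H$ with $\lambda H_1$ gives
$$2MG^*\ge-2\langle\xi,H\rangle_*\ge-2\lambda\langle\xi,H_1\rangle_*-5L\lambda^2 .$$
The right side has expectation at least $c_1^2L^3/5$. Cauchy–Schwarz and Lemma 4 give $\mathbb EM^2\ge cL^4$.

*The grid average.* Let $H_2=\frac1m\sum_j\mathbf 1_{[t_j]}$. We bound $\langle H,H_2\rangle_*$ using (4). All Haar coefficients involved are nonnegative.

- The constant term is at most $\|H\|/\sqrt N$.
- At a level $l\le h$, an interval contributes at most $\operatorname{osc}_I(H)/(2m)$. The level contributes at most $M/m$.
- At a level $l>h$, we have $\langle H_2,\psi_I\rangle\le|I|^2/(2N)$. The sum of $\langle H,\psi_I\rangle$ over the level is an alternating sum of nonincreasing nonnegative terms. It is therefore at most $H([2^{l-1}])\le2^{l/2}\|H\|$. The level contributes at most $2^{l/2}\|H\|/N$.

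If $M<n'$, adding a small multiple of $H_2$ to $H$ is feasible, so $\langle H+\xi,H_2\rangle_*\ge0$. Including a term for the case $M=n'$, we always have
$$\frac1m\sum_jG(t_j)\le\frac{5\|H\|}{\sqrt N}+\frac{LM}m+\frac{G^*M}{n'} .$$
By (5), Lemma 4 and $n'\ge L^3$, the last two terms have bounded expectation. Hence $\mathbb E\|H\|/\sqrt N\ge cL$, and Jensen's inequality concludes. ∎

### A.3 Proof of Theorem 3

Here $e=\sum_I(\eta_I+\nu_I)\mathbf 1_I$ is nondecreasing with values in $[-n',0]$. Among such functions it minimises $V(e-\xi)$, where $V(f)$ is the least 1-norm of a coefficient vector representing $f$.

Let $B$ be the event $\acute F(1)=0$. Outside $B$, each direction $-\mathbf 1_{[t]}$ is feasible. The optimality condition then provides a subgradient $d$ of the norm $V$ with
$$|d(I)|\le1\ \ (I\in\mathcal D),\qquad d(I)=\operatorname{sgn}\nu_I\ \text{ if }\nu_I\ne0,\qquad d([t])\le0\ \ (t\in[N]).\tag{6}$$

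We define nonincreasing functions $r_I:\mathbb R\to\{-1,0,1\}$ from the noise alone. For a singleton, $r_I(y)=1$ if $y+\eta_I<0$, and $r_I(y)=-1$ otherwise. For larger $I$, let $r_I(y)$ be $r_{I^-}(y+\eta_I)+r_{I^+}(y+\eta_I)$ clipped to $[-1,1]$.

Each $r_I$ has two unit jumps, possibly at the same point. This is the interval recursion of Wagner parsimony [8], with random shifts. Because of the shift by $\eta_I$, each jump location has a density bounded by $1/2$.

For $|I|\ge2$, order the four jumps of $r_{I^-}$ and $r_{I^+}$. Almost surely the two functions have no jump in common. Start at $(1,1)$ and lower the corresponding coordinate by one at each jump. This traces a staircase $\Gamma_I$ of four unit segments, ending at $(-1,-1)$. For each $x\in[-2,2]$, exactly one point of $\Gamma_I$ has coordinate sum $x$, and both its coordinates are nondecreasing in $x$.

Fix $\delta>0$. Call $I$ *stable* if every jump of $r_{I^-}$ is more than $2\delta$ from every jump of $r_{I^+}$. By the density bound, $I$ is unstable with probability at most $8\delta$. Call $I$ *separated* if both jumps of one half precede both jumps of the other.

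**Lemma 5.** *Each $I$ with $|I|\ge2$ is separated with probability at least $1/4$.*

*Proof.* We first show by induction that $\Pr(r_I(y)=0)\le1/2$ for all $y$. For singletons the probability is 0. Given $\eta_I$, the two summands defining $r_I(y)$ are independent and identically distributed. If each vanishes with probability $\omega\le1/2$, their sum vanishes with probability at most $\omega^2+(1-\omega)^2/2\le1/2$.

Let $\Phi_1,\Phi_2$ be the distribution functions of the first and second jump of a half of $I$. We have just shown $\Phi_2\ge\Phi_1-1/2$. If $A$ is the first jump of $r_{I^+}$, then $\Phi_1(A)$ is uniform on $[0,1]$. The probability of separation is therefore
$$2\,\mathbb E\Phi_2(A)\ge2\,\mathbb E(\Phi_1(A)-1/2)_+=1/4.\qquad∎$$

**Lemma 6.** *Suppose that (6) holds and that $\operatorname{osc}_J e<2\delta$ for some $J\in\mathcal D$. Then $(d(I^-),d(I^+))\in\Gamma_I$ for every stable $I\subseteq J$.*

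*Proof.* Choose $e_0$ with $|e-e_0|<\delta$ on $J$. Put $y_I=\sum_{I'\supsetneq I}(\eta_{I'}+\nu_{I'})-e_0$. We claim that
$$r_I(y_I+\delta)\le d(I)\le r_I(y_I-\delta)\qquad(I\subseteq J).$$

Consider the upper bound. If $\nu_I<0$, then $d(I)=-1$ and the bound holds. Suppose $\nu_I\ge0$. For a singleton, $y_I+\eta_I<\delta$, so the right side is 1. For larger $I$, we have $y_{I^\pm}\ge y_I+\eta_I$. Induction and monotonicity give
$$d(I)\le r_{I^-}(y_I+\eta_I-\delta)+r_{I^+}(y_I+\eta_I-\delta).$$
Together with $d(I)\le1$, this proves the upper bound. The lower bound is symmetric.

The two halves of $I$ share the same value $y=y_{I^\pm}$. If $I$ is stable, at most one of $r_{I^-},r_{I^+}$ jumps in $[y-\delta,y+\delta]$. The claim then confines the pair to a segment of $\Gamma_I$. ∎

*Proof of Theorem 3.* Let $k=\lfloor L/14\rfloor$, $h=L-k$ and $\delta=1/(5000h)$. Fix $J=(a,a+2^h]\in\mathcal D$.

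Define $d^0$ on $J$ from the top down. Set $d^0(J)=0$, and let $(d^0(I^-),d^0(I^+))$ be the point of $\Gamma_I$ with sum $d^0(I)$. Set $\kappa_I=h$ if $I$ is unstable, and $\kappa_I=0$ otherwise. This construction commutes with exchanges, so Lemma 3 applies. Below, $\Lambda_J$ and $R_J$ refer to $(d^0,\kappa)$.

*A lower bound on $\mathbb ER_J$.* If $I$ is separated, $\Gamma_I$ lies on the boundary of $[-1,1]^2$. In that case $|d^0(I)|+|d^0(I^-)|+|d^0(I^+)|\ge2$.

Let $\mu_l$ be the average of $\mathbb E|d^0(I)|$ over level $l$ within $J$. Lemma 5 gives $\mu_l+2\mu_{l-1}\ge1/2$. Summing over $2\le l\le h$ gives $\sum_{l=1}^h\mu_l\ge(h-1)/6$. By Lemma 3,
$$\mathbb ER_J\ge\frac{h-1}{24}-8\delta h^2=\frac{h-1}{24}-\frac h{625}.\tag{7}$$

*An upper bound on $R_J$.* The value $\Lambda_J(i)$ is half a signed sum of $d^0$ over the $h$ siblings of the path from $J$ to $\{i\}$. Thus $\Lambda_J(i)\le h/2$. In particular $R_J\le h/2$, and if $R_J>0$ then a maximising path contains no unstable interval.

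Suppose that $R_J>0$, that $B$ fails, and that $\operatorname{osc}_Je<2\delta$. Let $i$ be a maximiser. By Lemma 6, both $d$ and $d^0$ split according to the staircases along the path to $i$.

Since these splits are monotone, $d-d^0$ has the weak sign of $d(J)$ on every sibling and on $\{i\}$. These sets partition $J$, so the absolute differences sum to $|d(J)|\le1$. By (6),
$$0\ge\tfrac12\big(d([i-1])+d([i])\big)\ge d([a])+R_J-1 .$$
Also $|d([a])|\le\mathrm{wt}(a)$, the number of ones in the binary expansion of $a$. In all cases, therefore,
$$R_J\le\mathrm{wt}(a)+1+\frac h2\Big(\frac{\operatorname{osc}_Je}{2\delta}+\mathbf 1_B\Big).\tag{8}$$

*Averaging.* Average (7) and (8) over the $2^{k-1}$ blocks $J\subseteq(N/2,N]$. The mean of $\mathrm{wt}(a)$ is $(k+1)/2\le h/26+1/2$. The oscillations sum to at most $|e(N/2)|$. Since $\frac1{24}-\frac1{26}-\frac1{625}>\frac1{625}$, for large $L$ we get
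$$\frac{\mathbb E|e(N/2)|}{2^k\delta}+\Pr(B)\ge\frac1{400}.$$

If $\Pr(B)\ge1/800$, then $\mathrm{err}_1\ge n^2/800$. Otherwise, for every $i\le N/2$,
$$\sqrt{\mathrm{err}_i}\ge b\,\mathbb E|e(N/2)|\ge b\,2^k\delta/800\ge cN^{1/14}/\epsilon .$$
This proves the first assertion.

For the second, note that $\nu=-\eta$ is feasible, so $|e(1)|\le2\|\eta\|_1$. Markov's inequality gives $\Pr(B)\le4N/n'\le4(L+1)/N$, which excludes the first case. ∎

### A.4 Proof of Proposition 4

The isotonic regression of $\hat F$ at $i$ is $\max_{a\le i}\min_{a'\ge i}\operatorname{avg}_{[a,a']}\hat F$, and the maximum and minimum may be interchanged. Since $F$ is nondecreasing, the error in units of $b$ is at most $\max_{a\le i}\operatorname{avg}_{[a,i]}\xi$. A symmetric bound holds from below, and clipping cannot increase the absolute error.

Group the values of $a$ by $2^k\le i-a+1<2^{k+1}$, and split $\xi$ into its levels $\xi_l$.

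For $l\le k$, the sums $\xi_l([a,i])$ interpolate linearly a martingale with at most $3\cdot2^{k-l}$ increments, each of variance at most $2\cdot4^l$. By Doob's inequality, the largest absolute average of $\xi_l$ in group $k$ has $L^2$ norm at most $C2^{(l-k)/2}$. These norms sum to a constant over $l\le k$. The maximum over the $L+1$ groups therefore has second moment $O(L)$.

For $l>k$ and $j\in[a,i]$, the level-$l$ interval containing $j$ is the left neighbour of the one containing $i$ up to some level. From that level on, the two coincide. So $\sum_{l>k}\xi_l(j)$ is a sum of two stretches of two fixed random walks with at most $L+1$ steps. Doob's inequality again gives second moment $O(L)$ for the maximum. ∎

### A.5 Proof of Theorem 5

In units of $b$, the vector $\acute z\ge0$ minimises $\sum_I|\eta_I-\acute z(I)|$. The optimality conditions give numbers $s_I\in[-1,1]$, equal to the sign of $\eta_I-\acute z(I)$ when this is nonzero, such that
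$$\sum_{I\ni i}s_I\le0\quad\text{for all }i,\qquad\text{with equality if }\acute z_i>0.\tag{9}$$

*Upper bound.* If $\acute z_i>0$, one of the $\lfloor(L+1)/2\rfloor+1$ largest intervals containing $i$ has $s_I>-1$. That interval satisfies $\acute z(I)\le\eta_I$. So $\acute z([N])$ is at most the sum of $|\eta_I|$ over these top levels, which has expectation at most $3\sqrt N$.

*Lower bound.* We use the law of large numbers for the maximum of a branching random walk [5], in the following form. Mark the nodes of a complete binary tree independently with probability $q$. If $q<\lambda<1$ and
$$\lambda\ln\frac\lambda q+(1-\lambda)\ln\frac{1-\lambda}{1-q}<\ln2,$$
then, with probability tending to 1 as the height grows, some root-to-leaf path has at least a fraction $\lambda$ of its nodes marked.

Fix $\lambda\in(1/2,1)$ and mark $I$ if $\eta_I>\delta$. Then $q=e^{-\delta}/2$, and the condition holds for a small enough $\delta=\delta(\lambda)>0$. Let $k=\lfloor(1-\frac1{2\lambda})L\rfloor$, and let $J$ be one of the $2^k$ intervals at depth $k$.

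Suppose that the subtree of $J$ contains such a path and that $\acute z(J)\le\delta$. Every marked node on the path then has $s_I=1$. The sum in (9) is at least $(2\lambda-1)(L+1-k)-k>0$, a contradiction.

Hence $\mathbb E\,\acute z([N])\ge(1-o(1))\delta2^k$ in units of $b$. Since $\lambda$ can be taken arbitrarily close to 1 and $b=(L+1)/\epsilon$, the theorem follows. ∎
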